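# Multi-Sigmoidal Networks of Linear Size for All Continuous Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks whose units have individually chosen activation functions are studied here on continuous domains. It is proved that every continuous map $f:[0,1]^n\to\mathbb R^\lambda$ is represented exactly by a network with continuous activation functions and $O(n+\lambda)$ units and connections. Only one layer of activation functions depends on $f$. The order is optimal, whereas Kolmogorov's theorem gives $O(n^2+n\lambda)$. As a consequence, one multi-sigmoidal network of linear size, with fixed weights, uniformly approximates every continuous map into $[0,1]^\lambda$. In addition, for $\lambda=n$ and any $\epsilon>0$, each output can be computed from a bounded number of inputs and $\epsilon n$ shared hidden values. With differentiable activation functions, both exact representations fail for almost every linear map.

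## 1. Introduction

The price of an interaction among inputs depends on what a single unit is allowed to do. Drakopoulos [4] introduced multi-sigmoidal units, whose activation functions consist of alternately rising and falling sigmoids. He proved that, over a finite input alphabet, one such unit per output bit represents any function. He also observed that this fails on continuous domains and that no corresponding theorem was available for multilayer networks. It remained to find how far non-monotonic activation functions can replace hidden units.

For a continuous map with $n$ inputs and $\lambda$ outputs, Kolmogorov's theorem [10] gives a network with $(2n+1)(n+\lambda)$ univariate functions. Its $n\lambda$ term may appear unavoidable. For $n\ge2$, a universal sum $\sum_q g_q(\varphi_q(x))$ needs $2n+1$ terms, whatever the continuous inner functions $\varphi_q$ are [16]. Separate sums for the outputs therefore cost more than $n\lambda$ even if the inner functions are free. Furthermore, a linear map already has $n\lambda$ independent coefficients.

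In this paper, it is proved that $O(n+\lambda)$ units and connections suffice for every continuous map. Up to a constant factor, this is the cost of reading the inputs and writing the outputs. Thus, on continuous domains too, the whole complexity of a map can be moved from the network into its activation functions. For $\lambda=n$, it is also proved that an arbitrarily small proportion of shared hidden values can carry all interactions except local ones.

Universal networks of fixed size have a considerable literature. The constructions with continuous activation functions in [11, 20, 21] rest on Kolmogorov's theorem and evaluate on the order of $n^2$ univariate functions for a single output. In [12], the number of distinct parameters is reduced to $O(n)$ by evaluating subnetworks repeatedly. The networks with $O(n)$ units in [3, 20] use discontinuous activation functions to round the input to a finite set.

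The proof has two parts. The first is a linear-size encoder for a real code with the property used in $\ell_1$ decoding [2]. It joins a cascade of syndromes, as in Spielman's codes [15], to a Haar expansion. Each stage of the cascade is an expander code with Euclidean local constraints, as in [5, 6]. The second part is a sparse inner network shaped like a superconcentrator [13], whose analysis borrows from fault-tolerant agreement [18]. The use of staircases and Baire's theorem follows Kahane [8], and the duality argument follows Sternfeld [16].

In the next section, definitions and four lemmas are followed by three theorems. In section 3, examples, lower bounds and limitations are discussed.

## 2. Networks of Linear Size

**Definition 1** *A network is a finite acyclic directed graph with $n$ input nodes. Every other node $j$ is a unit, with output*
$$o_j=f_j(net_j),\qquad net_j=\sum_i o_iw_{ij},$$
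*where $f_j:\mathbb R\to\mathbb R$ is continuous. Of these units, $\lambda$ are output units. The size is the number of units and connections. The depth is the length of a longest path.*

A network of size $s$ is thus a superposition of $O(s)$ additions and continuous functions of one variable, in which intermediate values may be reused.

Norms of vectors are normalized: $\|u\|_p^p$ is the mean of the $|u_i|^p$. The *density* of a subset is the fraction of the ambient set that it occupies. In a bipartite multigraph, $p_R(v)$ is the fraction of the edges at $v$ whose other end lies in $R$. Three known results will be used.

**(E)** *Expanders* [7]. There is a constant $c_0$ such that, for every $\beta\in(0,1)$, there is a power of two $d$, with $4\le d\le(2/\beta)^{c_0}$, having the following property. For every $M$ there is a $d$-regular bipartite multigraph with $M$ vertices on each side in which, for every set $R$ of density $\sigma$ on either side, the mean of $(p_R(v)-\sigma)^2$ over the other side is at most $\beta^2\sigma$. Powers of a constant-degree expander with added loops give such graphs.

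By the Cauchy–Schwarz inequality, the number of edges between sets $R,T$ on opposite sides is at most
$$d\left(|R||T|/M+\beta\sqrt{|R||T|}\right).\tag{1}$$

**(K)** *Kashin's theorem* [9]. There is a constant $\kappa\ge2$ such that, whenever $4$ divides $d$, some subspace of $\mathbb R^d$ of codimension $d/4$ satisfies $\|u\|_2\le\kappa\|u\|_1$ throughout.

**(B)** *Burkholder's inequality* [1]. If $v=\sum_j\xi_j$ is a finite sum of martingale differences and $Q=(\sum_j\xi_j^2)^{1/2}$, then $t\Pr(Q>t)\le3\,\mathbb E|v|$ for every $t>0$.

We begin with the linear part of the network. Put $\rho=8\kappa^3$.

**Lemma 1** *There is a constant $c_1$ with the following property. For every $\epsilon\in(0,1)$ and every power of two $N\ge2$, there is an $(N/2)\times N$ matrix $B$, with at most $(2/\epsilon)^{c_1}$ nonzero entries in each row and column, such that every $u\in\ker B$ splits as $u=u'+u''$ with*
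$$\|u'\|_2\le\rho\|u\|_1,\qquad \|u''\|_1\le\epsilon\|u\|_1 .$$

**Proof**
Let $\tau=1/(8\kappa^2)$ and $\beta=\tau\epsilon^2$, and take $d$ from (E). If $N=2$, take $B=0$. If $4\le N\le d$, take for $\ker B$ the subspace in (K). In both cases $u''=0$ works.

Otherwise, identify the coordinates with the edges of the graph in (E), with $M=N/d$. At each vertex $v$, require the restriction $u_v\in\mathbb R^d$ to lie in the subspace of (K). This gives $N/2$ equations, with at most $d$ nonzero entries in each row and column.

Let $u$ satisfy them, with $\|u\|_1=1$, and put $\mu_v=\|u_v\|_1$. Then $\sum_v\mu_v=2M$. For any set $F$ of at most $\gamma d$ edges at $v$,
$$\frac1d\sum_{e\in F}|u_e|\le\sqrt\gamma\,\|u_v\|_2\le\kappa\sqrt\gamma\,\mu_v.\tag{2}$$

Call $v$ *heavy* if $\mu_v>1/\tau$, and *light* otherwise. Call it *exceptional* if more than $2\tau d$ of its edges lead to heavy vertices, and *ordinary* otherwise. On each side the heavy vertices have density at most $\tau$. By (E), the exceptional vertices have density at most $\beta^2/\tau\le\beta$. Let $u'$ be the part of $u$ on edges with an ordinary end, and let $u''=u-u'$.

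At an ordinary vertex $v$, the edges to heavy vertices contribute at most $\mu_v/2$ to $\mu_v$, by (2). Hence $\mu_v^2\le\frac4d\sum u_e^2$, where the sum is over the edges from $v$ to light vertices. It follows that
$$\sum_{v\text{ ordinary}}\mu_v^2\le4\sum_{w\text{ light}}\|u_w\|_2^2\le\frac{4\kappa^2}{\tau}\sum_w\mu_w=64\kappa^4M .$$
Therefore $\|u'\|_2^2\le M^{-1}\sum_{v\text{ ordinary}}\kappa^2\mu_v^2\le\rho^2$.

By (1), any $q$ exceptional vertices span at most $\beta dq$ edges. So one of them has at most $2\beta d$ edges to the others. Removing such vertices one at a time assigns every edge between exceptional vertices to one of its ends, with at most $2\beta d$ edges per vertex. Now (2) gives $\|u''\|_1\le2\kappa\sqrt{2\beta}=\epsilon$. Q.E.D.

It is essential in the next lemma that $\rho$ does not depend on $\epsilon$.

**Lemma 2** *There is a constant $\delta>0$ with the following property. For every $N=2^J\ge2$ there is an injective linear map $A:\mathbb R^N\to\mathbb R^{2N}$ such that*
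$$\sum_{t\in R}|(Au)_t|\le\frac14\sum_t|(Au)_t|\tag{3}$$
*for every $u$ and every set $R$ of density at most $\delta$. Both $A$ and $A^T$ are computed by networks of size $O(N)$ and depth $O(J)$ with identity activation functions.*

**Proof**
Let $\gamma=1/(768\rho^2)$ and $\epsilon_j=\gamma/(50(j+1)^2)$. For $0\le j<J$, let $B_j$ be the matrix of lemma 1 for length $2^{J-j}$ and error $\epsilon_j$. Multiply it by a scalar so large that every vector $u$ is within $\|\cdot\|_1$-distance $\epsilon_j\|B_ju\|_1$ of $\ker B_j$.

Put $u_0=u$ and $u_{j+1}=B_ju_j$, and index the coordinates of $u_j$ by $\{\pm1\}^{J-j}$. Define
$$(Au)_t=\sum_{j=0}^{J}t_{J-j+1}\,u_j(t_1,\dots,t_{J-j}),\qquad t\in\{\pm1\}^{J+1}.\tag{4}$$
For uniformly random $t$, the terms in the order $j=J,\dots,0$ are martingale differences. In particular they are orthogonal, so $A$ is injective.

Computing the $u_j$ takes $\sum_j2^{J-j}(2/\epsilon_j)^{c_1}=O(N)$ connections. The partial sums of (4) form a binary tree and take $O(N)$ more. The depth is $O(J)$. Reversing all connections gives a network for $A^T$.

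To prove (3), let $u\ne0$, $\alpha_j=\|u_j\|_1$ and $\alpha=(\sum_j\alpha_j^2)^{1/2}$. For $j<J$, the vector $u_j$ is within $\epsilon_j\alpha_{j+1}$ of an element of $\ker B_j$, whose norm $\|\cdot\|_1$ is at most $\alpha_j+\alpha_{j+1}$. Lemma 1 therefore gives $u_j=u_j'+u_j''$ with
$$\|u_j'\|_2\le\rho(\alpha_j+\alpha_{j+1}),\qquad\|u_j''\|_1\le3\epsilon_j\alpha .$$
For the scalar $u_J$, take $u_J'=u_J$ and $u_J''=0$. Substituting the two parts in (4), we get $Au=v'+v''$, where
$$\|v'\|_2\le2\rho\alpha,\qquad\|v''\|_1\le\sum_j\|u_j''\|_1\le\gamma\alpha/10 .$$

Let $Q=(\sum_j|u_j'|^2)^{1/2}$, regarded as a function of $t$. By convexity of the Euclidean norm,
$$\mathbb EQ\ge\Big(\sum_j\|u_j'\|_1^2\Big)^{1/2}\ge\alpha-\sum_j\|u_j''\|_1\ge\alpha/2 .$$
Also $\mathbb EQ^2=\|v'\|_2^2\le4\rho^2\alpha^2$. Thus $\alpha/2\le\alpha/4+2\rho\alpha\Pr(Q>\alpha/4)^{1/2}$, which gives $\Pr(Q>\alpha/4)\ge1/(64\rho^2)$. By (B), $\|v'\|_1\ge\gamma\alpha$. Hence $\|Au\|_1\ge9\gamma\alpha/10$.

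Take $\delta=(\gamma/(20\rho))^2$. For $R$ of density at most $\delta$,
$$\|1_R\,Au\|_1\le\sqrt\delta\,\|v'\|_2+\|v''\|_1\le\gamma\alpha/5\le\tfrac14\|Au\|_1 .$$
Q.E.D.

Now we construct the graph of the inner network. Let
$$\theta=\min\{\delta/4,\,1/1000\},\qquad K=\lceil1/\theta\rceil+1 .$$
Let $m$ be the least power of two with $m\ge n/\theta$ and $m\ge2\lambda$. Put $L=K\log_2m$ and $m_\ell=m2^{-\lfloor\ell/K\rfloor}$, so that $m_L=1$.

The graph has layers $X_\ell$ and $Y_\ell$ of $m_\ell$ vertices each, for $0\le\ell\le L$. The vertices of $X_0$ are called *sources*. Edges run
$$X_\ell\to X_{\ell+1},\qquad X_\ell\to Y_\ell,\qquad Y_{\ell+1}\to Y_\ell .$$
Each of these pairs $U\to V$ is joined by the graph of (E) with $\beta^2=\theta^3/2$ and $M=\max\{|U|,|V|\}$. If $U$ is the smaller layer, the vertices on its side are merged in pairs. If $V$ is the smaller layer, half of the vertices on its side are dropped.

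From now on $d$ denotes the degree of these expanders, which is an absolute constant. Every vertex $v$ other than a source has in-degree $d_v\in\{d,2d\}$, and there are $O(m)$ edges. By Chebyshev's inequality, each pair $U\to V$ has the first property below. The second follows by taking $R=U\setminus Z$.

**(S1)** If $R\subseteq U$ has density $\sigma$, then at most $\theta\sigma|V|$ vertices $v\in V$ have $|p_R(v)-\sigma|>\theta$.

**(S2)** If more than $\theta|V|$ vertices of $V$ have all their parents from $U$ in a set $Z$, then $Z$ has density at least $1-\theta$ in $U$.

Each edge will carry a function close to a staircase. The next definition records which edges are between two steps at a given input.

**Definition 2** *A pattern is a set $\Pi$ of edges satisfying three conditions. Every vertex has at most one outgoing edge in $\Pi$. At most $n$ sources have one. Every other vertex that has one also has an incoming edge in $\Pi$.*

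*A vertex other than a source is quiet if it has no incoming edge in $\Pi$. It is a relay if it has exactly one incoming and one outgoing edge in $\Pi$. A set $Z$ of vertices is closed for two patterns if the following rules hold.*

**(C1)** *If $v\in Z$ is quiet in both patterns, then all parents of $v$ lie in $Z$.*

**(C2)** *Suppose that $u\in Z$, that an edge $e=(u,v)$ belongs to one of the patterns, and that $v$ is a relay of that pattern. Then $e$ belongs to the other pattern. If $v$ is a relay of both, then all parents of $v$ lie in $Z$.*

Intuitively, $Z$ is the set of vertices at which two inputs give equal values. The value of a quiet vertex reveals the steps taken by its incoming edges. The value of a relay does not. However, the one parent that is between two steps must compensate for all the others, so the information appears at that parent.

**Lemma 3** *To every pattern $\Pi$ one can assign a set $G(\Pi)\subseteq Y_0$ of density at least $1-4\theta$ with the following property. If $Z$ is closed for $\Pi,\Pi'$ and meets $G(\Pi)\cap G(\Pi')$, then $Z$ contains at least $(1-\theta)m$ sources.*

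**Proof**
*Counting.* Let $a_0=n$. For $\ell\ge1$, let $a_\ell$ be the number of edges of $\Pi$ entering $X_\ell$. At most $a_\ell$ vertices of $X_\ell$ have an outgoing edge in $\Pi$, so $a_{\ell+1}\le a_\ell$.

For $\ell\ge1$, at most $a_\ell$ vertices of $X_\ell$ fail to be quiet. The same holds in $Y_\ell$ for every $\ell\ge0$. Indeed, each such vertex is reached from a source by a path in $\Pi$. The path passes through $X_\ell$, and its continuation from there is unique.

Let $c$ be the least $\ell$ with $a_\ell>m_\ell/10$, or $L+1$ if there is none. Since $a_\ell\le n\le\theta m$, we have $c\ge2K$.

For $\ell<L$, consider the vertices $u\in X_\ell$ that have an edge of $\Pi$ into $X_{\ell+1}$, and denote its head by $\nu(u)$. Put $u$ in $P_\ell$ if $\nu(u)$ is a relay, and in $E_\ell$ otherwise. The map $\nu$ is injective on $P_\ell$. A vertex of $X_{\ell+1}$ with $i$ incoming and $o$ outgoing edges in $\Pi$ has $i\ge o$. Unless it is a relay, it also has $i\le2(i-o)$. Hence
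$$|P_\ell|+|E_\ell|=a_{\ell+1},\qquad|E_\ell|\le2(a_{\ell+1}-a_{\ell+2})\quad(\ell\le L-2).\tag{5}$$

*Discarded vertices.* Call a level $\ell<L$ *calm* if $|E_\ell|\le\theta m_\ell$. For each calm level we construct a set $D_\ell$, with $E_\ell\subseteq D_\ell\subseteq X_\ell$ and $|D_\ell|\le4\theta m_\ell$, such that
$$p_{P_\ell}(v)\ge|P_\ell|/m_\ell-\theta,\qquad p_{D_\ell}(v)\le5\theta\tag{6}$$
for every $v\in\nu(P_\ell\setminus D_\ell)$.

Start with the set $D^0$ consisting of $E_\ell$ and those $u\in P_\ell$ for which $\nu(u)$ violates the first inequality. By (S1), $|D^0|\le2\theta m_\ell$. While some $u\in P_\ell$ outside the current set $D$ has $p_D(\nu(u))>5\theta$, add it to $D$.

If $D^0$ is empty, nothing is added. Otherwise, suppose that $|D|$ reaches $2|D^0|$. Then $D$ has density at most $4\theta$. Applying (S1) to the images of the added vertices gives $|D^0|\le\theta|D|=2\theta|D^0|$, which is false. So the process stops earlier, and its result is $D_\ell$.

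*Sound vertices.* For $\ell=c-1,\dots,0$, call $y\in Y_\ell$ *sound* if

- it is quiet;
- it satisfies (6), in case $\ell$ is calm;
- more than half of its edges from $Y_{\ell+1}$ come from sound vertices, in case $\ell+1<c$.

By (S1) and induction, the unsound vertices of $Y_\ell$ have density at most $a_\ell/m_\ell+3\theta\le1/8$. Let $G(\Pi)$ be the set of sound vertices of $Y_0$. Its density is at least $1-4\theta$.

*Two patterns.* Let $Z$ be as in the statement. Mark the objects belonging to $\Pi'$ with primes, and assume by symmetry that $c\le c'$. Two majorities intersect. So (C1) gives, successively for every $\ell<c$, a vertex $y_\ell\in Z\cap Y_\ell$ that is sound for both patterns. All its parents lie in $Z$.

We claim that $Z$ has density at least $1-\theta$ in some $X_\ell$ with $\ell<c$. If $c=L+1$, this holds because the only vertex of $X_L$ is a parent of $y_L$.

Otherwise, consider the $K-1$ levels $c-K\le\ell\le c-2$. They satisfy $m_c\le m_\ell\le2m_c$. By (5),
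$$\sum_\ell\big(|E_\ell|+|E'_\ell|\big)\le2(a_{c-K+1}+a'_{c-K+1})\le\tfrac45m_c .$$
Hence one of these levels $\ell$ is calm for both patterns. At this level,
$$|P_\ell|\ge a_c-\theta m_\ell\ge(1/20-\theta)m_\ell .$$
Put $T=(Z\cap P_\ell)\setminus(D_\ell\cup D'_\ell)$. If a vertex $v$ of $Y_\ell$ or $X_{\ell+1}$ satisfies (6) for both patterns and has all its parents in $Z$, then
$$p_T(v)\ge1/20-12\theta>1/30+\theta.\tag{7}$$
This applies to $y_\ell$, so $T$ is not empty.

It also applies to $\nu(u)$ for every $u\in T$. Indeed, by (C2), the edge of $\Pi$ leaving $u$ belongs to $\Pi'$. Since $u\notin E'_\ell$, its head is a relay of $\Pi'$. Thus $u\in P'_\ell\setminus D'_\ell$ and $\nu'(u)=\nu(u)$, and (C2) puts all parents of $\nu(u)$ in $Z$.

If $T$ had density below $1/30$, then (7) and (S1) would give $|T|=|\nu(T)|\le\theta|T|$, which is false. Hence $|\nu(T)|\ge m_\ell/30>\theta m_{\ell+1}$, and (S2) proves the claim.

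Finally, suppose that $Z$ has density at least $1-\theta$ in $X_j$, where $1\le j<c$. The vertices of $Z\cap X_j$ that are quiet in both patterns have density at least $4/5-\theta$. By (C1) and (S2), $Z$ has density at least $1-\theta$ in $X_{j-1}$. Repeating this step reaches $X_0$. Q.E.D.

Now we give values to the vertices. Take $A$ from lemma 2 with $N=m/2$, and regard $x\in[0,1]^n$ as an element of $\mathbb R^N$ by appending zeros. The values $z_u(x)$ of the sources are the $m$ coordinates of $Ax$, brought into $[0,1]$ by a strictly increasing affine function. By (3) and injectivity,
$$x\ne x'\quad\Longrightarrow\quad z_u(x)\ne z_u(x')\text{ for more than }\delta m\text{ sources }u.\tag{8}$$
Given continuous nondecreasing functions $\psi_e:[0,1]\to[0,1]$, the other values are
$$z_v(x)=\frac1{d_v}\sum_{e=(u,v)}\psi_e(z_u(x)).$$

**Lemma 4** *There are functions $\psi_e$ and Borel assignments of patterns $x\mapsto\Pi_k(x)$, $k=1,2,\dots$, with the following property. For any $x,x'$, the set $Z=\{v:z_v(x)=z_v(x')\}$ is closed for $\Pi_k(x),\Pi_k(x')$ for all sufficiently large $k$.*

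**Proof**
The tuples $(\psi_e)$ form a complete metric space in the uniform norm. Call a tuple *$k$-good* if some Borel assignment of patterns satisfies (C1) and (C2) for all $x,x'$, with one change: the conclusion that a parent $w$ lies in $Z$ is weakened to $|z_w(x)-z_w(x')|<1/k$.

We show that the $k$-good tuples contain a dense open set. Baire's theorem then gives a tuple that is $k$-good for every $k$. This proves the lemma, since for fixed $x,x'$ there are only finitely many differences $z_w(x)-z_w(x')$.

Approximate each function of a given tuple, as closely as desired, by a step function. Its *cuts* lie in $(0,1)$ and divide $[0,1]$ into intervals shorter than $1/(2k)$. Its *heights* $h_{e,0}<h_{e,1}<\cdots$ also lie in $(0,1)$. Perturb these numbers so that

- all cuts and heights, over all edges, are linearly independent over the rationals;
- no $x$ puts $n+1$ sources at cuts of their outgoing edges.

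The second condition holds for almost all cuts, because the values of any $n+1$ sources lie in a fixed affine hyperplane of $\mathbb R^{n+1}$.

Let $\Delta>0$ be the least absolute value of a nontrivial integer combination of cuts and heights with coefficients in $[-2d,2d]$. Choose $\eta>0$ with $(4d+1)\eta<\Delta$. Take it so small that the $\eta$-neighborhoods of the cuts lie in $(0,1)$, and that no $x$ puts $n+1$ sources within $\eta$ of cuts of their outgoing edges. The latter is possible by compactness.

Replace each jump by a linear ramp on the $\eta$-neighborhood of its cut. Call the resulting functions $\tilde\psi_e$ and the resulting values $\tilde z_v$. Let $\Pi(x)$ consist of the edges $e=(u,v)$ for which $\tilde z_u(x)$ is at distance less than $\eta$ from a cut of $e$. This assignment is Borel.

The set $\Pi(x)$ is a pattern. Distinct cuts are more than $2\eta$ apart, so a vertex has at most one outgoing edge in it. The condition on sources was arranged above. If $v$ is quiet, then $d_v\tilde z_v$ is a sum of heights. This sum differs from $d_vt$ by at least $\Delta>d_v\eta$ for every cut $t$, so $v$ has no outgoing edge in $\Pi(x)$.

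Choose $\zeta>0$ with $\zeta<1/(2k)$ and $2d\zeta<\Delta$, such that each $\tilde\psi_e$ varies by less than $\eta$ on intervals of length $\zeta$. We verify both rules under the weaker hypothesis that the two values of $\tilde z$ at the given vertex differ by at most $\zeta$.

For (C1), the two sums of heights at $v$ differ by at most $2d\zeta<\Delta$. They therefore consist of the same heights. So the two values of each parent lie in one interval between cuts, and differ by less than $1/(2k)$.

For (C2), let $e=(u,v)\in\Pi(x)$, where $v$ is a relay of $\Pi(x)$. Then $\tilde z_v(x)$ is within $\eta$ of a cut $t$, and every other edge $e'$ entering $v$ contributes a height $h_{e',i(e')}$. Hence $\tilde\psi_e(\tilde z_u(x))$ is within $2d\eta$ of
$$b=d_vt-\sum_{e'\ne e}h_{e',i(e')} .$$
So $\tilde\psi_e(\tilde z_u(x'))$ is within $(2d+1)\eta$ of $b$. Every height is at distance at least $\Delta$ from $b$, and therefore $e\in\Pi(x')$.

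If $v$ is also a relay of $\Pi(x')$, the corresponding number $b'$ satisfies $|b-b'|\le(4d+1)\eta<\Delta$. So $b$ and $b'$ involve the same heights. Again the two values of each parent differ by less than $1/(2k)$. For $u$ itself, this is the hypothesis.

Every tuple close enough to $(\tilde\psi_e)$ has $|z_v-\tilde z_v|<\zeta/2$ uniformly, for all $v$. Such a tuple is $k$-good with the same assignment $\Pi$. Q.E.D.

The two parts can now be combined.

**Theorem 1** *There is a constant $C$ such that, for all $n,\lambda\ge1$, there is a network of size at most $C(n+\lambda)$ and depth at most $C\log(n+\lambda)$ with the following property. Every continuous map $f:[0,1]^n\to\mathbb R^\lambda$ is computed exactly by choosing the continuous activation functions of one layer. The weights and all other activation functions are independent of $f$, and these other activation functions are nondecreasing.*

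**Proof**
Fix the functions of lemma 4, and identify $Y_0$ with the $m$ rows of $A$. Since $\lambda\le N$, it suffices to write every continuous $f:[0,1]^n\to\mathbb R^N$ as
$$f(x)=A^T\big(g_y(z_y(x))\big)_{y\in Y_0}\tag{9}$$
with continuous functions $g_y$. Indeed, use one unit for each $\psi_e$, each $z_v$ and each $g_y$, together with the networks of lemma 2. Functions on $[0,1]$ are extended by constants. This gives size $O(m)=O(n+\lambda)$ and depth $O(\log m)$.

The right side of (9) defines a bounded linear operator from $C[0,1]^m$ to $C([0,1]^n)^N$. Such an operator is onto if its adjoint is bounded below [14, Theorem 4.13]. The adjoint takes a vector $\mu$ of $N$ finite signed measures to the image measures $(z_y)_*\omega_y$, where $\omega=A\mu$. Write $\|\cdot\|$ for total variation and put $W=\sum_y\|\omega_y\|$. Since $A$ is injective, $W$ is at least a fixed positive multiple of $\sum_i\|\mu_i\|$. It remains to prove that
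$$\sum_y\|(z_y)_*\omega_y\|\ge W/2.\tag{10}$$

Let $F_{y,k}=\{x:y\notin G(\Pi_k(x))\}$. For each $k$, a point $x$ lies in at most $4\theta m\le\delta m$ of these sets. Apply (3) pointwise to the Radon–Nikodym derivative of $\mu$ with respect to $\sum_i|\mu_i|$, and integrate. This gives
$$\sum_y|\omega_y|(F_{y,k})\le W/4\qquad\text{for every }k.\tag{11}$$

Let $\omega_y=\omega_y^+-\omega_y^-$ be the Jordan decomposition, and let $\tau_y$ be the minimum of the two measures $(z_y)_*\omega_y^\pm$. Then
$$\|(z_y)_*\omega_y\|=\|\omega_y\|-2\|\tau_y\|.\tag{12}$$
Disintegrate $\omega_y^\pm$ over $z_y$ into probability measures $q_t^\pm$ on the fibers, and put
$$\chi_y=\int q_t^+\otimes q_t^-\,d\tau_y(t).$$
This measure has mass $\|\tau_y\|$, and its marginals are at most $\omega_y^+$ and $\omega_y^-$. Almost every pair $(x,x')$ satisfies $z_y(x)=z_y(x')$. Almost every pair also satisfies $x\ne x'$, because $\omega_y^+$ and $\omega_y^-$ are mutually singular.

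For such a pair and all large $k$, at least one of $x,x'$ lies in $F_{y,k}$. Otherwise lemmas 3 and 4 would make them agree at $(1-\theta)m$ sources or more, contrary to (8). By Fatou's lemma,
$$\|\tau_y\|\le\liminf_{k\to\infty}|\omega_y|(F_{y,k}).$$
Summing over $y$ and using (11), we get $\sum_y\|\tau_y\|\le W/4$. Now (12) gives (10). Q.E.D.

Let $S$ be a continuous nondecreasing function whose range contains $(0,1)$ and is contained in $[0,1]$. As in [4], a *multi-sigmoidal function* is a composition $S\circ p$, where $p$ is continuous and piecewise affine, with finitely many pieces whose slopes alternate in sign. Theorem 1 has the following consequence.

**Theorem 2** *For all $n,\lambda\ge1$ there is a network of size $O(n+\lambda)$, with fixed weights, having the following property. Every continuous map $f:[0,1]^n\to[0,1]^\lambda$ is approximated uniformly, to any accuracy, by choosing a multi-sigmoidal activation function at each unit.*

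**Proof**
Take the network of theorem 1, and pass each input through an identity unit. Given $f$, replace the output $o$ of every hidden unit by $1/2+o/H$, where $H$ is so large that all these values lie in $[0,1]$. Each net input changes by an invertible affine function, which can be absorbed into the activation function. Thus the weights are unchanged, and we may assume that all activation functions take values in $[0,1]$. The output depends continuously on these functions. So it suffices to approximate one such function $g$ on a compact interval.

Let $0<\epsilon<1/4$, and clip $g$ to $[\epsilon,1-\epsilon]$. Choose a partition $t_0<\dots<t_k$ on whose intervals $g$ varies by less than $\epsilon/2$. Choose $s_i$ with $S(s_i)=g(t_i)+(-1)^i\epsilon/2$, and let $p$ interpolate the points $(t_i,s_i)$ linearly. The differences $s_{i+1}-s_i$ alternate in sign, so $S\circ p$ is multi-sigmoidal. It is monotonic on each interval of the partition, and hence within $2\epsilon$ of the original $g$. Q.E.D.

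The next theorem concerns the number of hidden values that the outputs must share. For a set $R$ of indices, $x_R$ denotes the corresponding coordinates of $x$.

**Theorem 3** *For every $\epsilon>0$ there is a number $b$ such that, for every $n$, there are sets $R_1,\dots,R_n\subseteq\{1,\dots,n\}$, each of size at most $b$, with the following property. Every continuous map $f:[0,1]^n\to\mathbb R^n$ can be written as*
$$f_i(x)=h_i\big(x_{R_i},w(x)\big),\qquad i=1,\dots,n,$$
*where the $h_i$ and $w:[0,1]^n\to\mathbb R^r$ are continuous and $r\le\epsilon n$.*

**Proof**
Use (9) with $\lambda=n$. Since $m=O(n)$, there is a $j\ge1$, depending only on $\epsilon$, with $2m2^{-j}\le\epsilon n$. Below, "bounded" means bounded in terms of $\epsilon$. If $j>J$, then $n$ is bounded and each $R_i$ may contain all indices.

Otherwise write $A=A_1+A_2$, where $A_1$ consists of the terms of (4) with index below $j$. The matrix $A_1$ has a bounded number of nonzero entries in each row and column. The matrix $A_2$ factors through $u_j$, so its rank is at most $N2^{-j}$. Let $w(x)$ consist of

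- at most $N2^{-j}$ linear coordinates determining $A_2x$;
- the $m2^{-j}$ values in the layer $Y_{Kj}$;
- at most $N2^{-j}$ linear coordinates determining $A_2^T(g_y(z_y(x)))_y$.

There are at most $2m2^{-j}\le\epsilon n$ of these. Given them, each $f_i$ is a continuous function of a bounded number of values in $Y_0$. Each such value is a continuous function of a bounded number of sources, because a path avoiding $Y_{Kj}$ from a source to $Y_0$ has length at most $2Kj$. Each source is an affine function of a bounded number of inputs. None of these dependency sets involves $f$. Q.E.D.

## 3. Examples and Discussion

Consider a linear map from $\mathbb R^n$ to $\mathbb R^\lambda$, and suppose that a network with differentiable activation functions computes it on the cube. At an interior point, attach to each connection its weight times the slope of the receiving unit. By the chain rule, the matrix of the map is a polynomial function of these numbers. Hence almost every linear map needs at least $n\lambda$ connections in such a network. By theorem 1, continuous activation functions reduce this to $O(n+\lambda)$. Nonlinear units can thus give a quadratic saving on a purely linear task.

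Theorem 3 shows the same contrast. If $f$ were linear and $w$ and the $h_i$ differentiable, the matrix of $f$ would be the sum of a matrix of rank at most $\epsilon n$ and a matrix with at most $bn$ nonzero entries. For $\epsilon<1$ and large $n$, almost no matrix has this form. This is Valiant's notion of rigidity [19]. Theorem 3 says that no continuous map is rigid in this sense when the shared values may be arbitrary continuous functions.

Theorem 1 also gives networks of size $O(n)$ for sorting $n$ numbers and for the discrete Fourier transform, and of size $O(k^2)$ for multiplying two $k\times k$ matrices with bounded entries. It gives size $O(n)$ for all elementary symmetric polynomials together, which need on the order of $n\log n$ arithmetic operations [17]. It applies to Kolmogorov's own inner map as well. So his formula, with its $2n+1$ outer functions, can be evaluated in linear size.

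The order $n+\lambda$ cannot be improved, even for approximation. There are $\lambda$ output units by definition. Furthermore, a network with fewer than $n$ units sees $x$ through fewer than $n$ linear forms. It is therefore constant on some line through the center of the cube. Such a network cannot approximate, with error below $1/2$, a function that equals $1$ at the center and $0$ on the boundary. This argument is essentially that of [12].

Likewise, $r$ must be proportional to $n$ in theorem 3 when $b$ is fixed. Any $q=\lfloor n/(b+1)\rfloor$ outputs together miss at least $q$ inputs. If $f$ copies those inputs to those outputs, then $w$ is injective on a $q$-dimensional cube. Invariance of domain gives $r\ge q$.

However, the theorems are statements of existence. The constants are enormous, and the activation functions come from Baire's theorem and duality. No bound is obtained on the number of sigmoidal components in theorem 2. The problem in [4] of choosing weights that minimize the number of components is not addressed.

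## 4. Conclusion

When activation functions may be chosen freely, continuous maps with $n$ inputs and $\lambda$ outputs have worst-case network size $\Theta(n+\lambda)$. This holds both for exact representation and for approximation by multi-sigmoidal units. It settles, up to a constant factor, one end of the trade-off between hidden units and non-monotonic activation functions. The next question is how many sigmoidal components a network of linear size needs for a given accuracy.
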